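# Core sizes for the separation of uniform learning classes with anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles showed that most classical separations of inference criteria are witnessed in this model by classes of at most two functions, even if the weaker learner is granted a freely chosen hypothesis space for each class.

We show that this does not extend to the anomaly hierarchy, and we determine the necessary class size. Against freely chosen hypothesis spaces, separating $c+1$ from $c$ anomalies takes classes of exactly $c+2$ functions, and of exactly $2^{c+1}$ functions if these are $\{0,1\}$-valued. These values follow from exact criteria for when a learner with free hypothesis spaces can simulate, with fewer anomalies, a learner using an acceptable numbering. We give such criteria for mind changes over every alphabet of function values, for vacillation over finite alphabets, and for teams over alphabets at least as large as the bound on the class size. As a further consequence, the vacillation hierarchy, which collapses in Gold's model, is strict for uniform learning with free hypothesis spaces.

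## 1 Introduction

In Gold's model [8] a learner reads the values of a recursive function and has to converge to a program for it. Case and Smith [4] allowed the final program to be wrong or undefined at a bounded number of arguments, called anomalies. They proved that each additional anomaly increases learning power. Neither additional mind changes nor vacillation between several programs can compensate for a single anomaly [2,4]. Additional learners can, at a rate determined by Smith [11].

Uniform learning [9,12,13,14] asks for one method solving many learning problems. Each problem is described by an index of a numbering. The class to be learned, called the *recursive core*, consists of the total functions in that numbering. Hypotheses are interpreted in the described numbering (restricted model), in an acceptable numbering (basic model), or in a numbering that may depend non-effectively on the description (extended model).

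The closest earlier work is that of Zilles [14]. For most pairs of criteria separated in Gold's model, she constructs a description set which is learnable under the first criterion in the restricted model, but not under the second even in the extended model. We call such a set a *witness*. Her witnesses describe cores of at most two functions, with one exception: separating learning with total hypotheses from learning with $m$ mind changes takes $m+2$ functions [14, Theorems 23 and 24]. Finite anomaly bounds, vacillation and teams are not treated there. To our knowledge the core sizes they require have not been determined elsewhere.

The present paper determines these sizes. Suppose that all cores have at most $k\ge2$ elements, with no restriction on the function values. We prove that every learner in the basic model with $a$ anomalies and $m$ mind changes can be replaced by a learner in the extended model with $c$ anomalies and $n$ mind changes if and only if

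$$\frac{a+1}{c+1}\;\le\;1+\frac1k+\dots+\frac1{k^{t-1}},\qquad\text{where } t=\Big\lfloor\frac{n+1}{m+1}\Big\rfloor .$$

So on small cores mind changes do compensate for anomalies. Whenever the inequality fails, there is a recursive witness.

We obtain corresponding exact criteria for finite alphabets of values, for vacillation over finite alphabets, and for teams over alphabets of at least $k$ letters. Over finite alphabets the answers involve covering codes. For $\{0,1\}$-valued functions and $a>c$, the least core size of a witness for $a$ versus $c$ anomalies is the least size of a binary code of length $a$ and covering radius at most $a-c-1$. For example, 23 anomalies can be separated from 19 with cores of 4096 such functions, but not with cores of 4095.

Several tools are borrowed. The fixed point descriptions, and the forcing of a mind change by two competing continuations, come from [14]. Patching wrong values, and leaving a program undefined while waiting for a mind change, come from [4]. Letting the members of a team guess the number of undefined values comes from [11]. We combine them with bounds on the radius of a set of words in the Hamming metric.

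## 2 Preliminaries

### 2.1 Notations

See [10] for recursion theory. A *segment* is a finite sequence $\sigma$ of natural numbers, identified with a finite function, and $|\sigma|$ is its length. We write $f{\restriction}\ell$ for $f(0)\dots f(\ell-1)$ and denote concatenation by juxtaposition. A *numbering*, or *hypothesis space*, is a two-place partial-recursive function $\psi$, with $\psi_i(x)=\psi(i,x)$. Throughout, $\tau$ is a fixed acceptable numbering.

Let $g$ be partial and $f$ total. An argument at which $g$ is undefined is a *gap* of $g$. An argument at which $g$ is defined and differs from $f$ is a *fault* of $g$ on $f$. The total number of gaps and faults is $\operatorname{dist}(g,f)$. On words of equal length, $\operatorname{dist}$ is the Hamming distance.

An *alphabet* $\Sigma$ is either $\mathbb N$ or a set $\{0,\dots,q-1\}$ with $q\ge2$. The least number of Hamming balls of radius $r$ covering $\{0,\dots,q-1\}^h$ is denoted by $K_q(h,r)$, cf. [5,7].

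### 2.2 Hierarchy of learning classes

A *learner* is a partial-recursive map from segments to $\mathbb N\cup\{?\}$ which returns "?" on the empty segment. To identify a function $f$ in any of the senses below, it must be defined on all initial segments of $f$, and it may return "?" only before its first number. A *mind change* is the replacement of a number by a different number.

**Definition 1** Let $a,m\ge0$ and $b\ge1$. With respect to a hypothesis space $\psi$, a learner

- *$Ex^a$-identifies* $f$ if its outputs on $f$ converge to some $i$ with $\operatorname{dist}(\psi_i,f)\le a$;
- *$Ex^a_m$-identifies* $f$ if it does so with at most $m$ mind changes;
- *$Fex^a_b$-identifies* $f$ if almost all its outputs on $f$ lie in a set of at most $b$ numbers $i$, each satisfying $\operatorname{dist}(\psi_i,f)\le a$.

A tuple of $b$ learners *$Team_bEx^a$-identifies* $f$ if at least one of them $Ex^a$-identifies $f$. A class is identified if all its members are. Each symbol also denotes the collection of all classes identifiable in that sense.

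The following known results serve only for comparison.

**Theorem 2** [2,4,11]

1. $Ex^a_m\subseteq Ex^c_n$ iff $a\le c$ and $m\le n$. Moreover $Ex^a\subseteq Ex^c$ iff $a\le c$.
2. $Fex^c_b=Ex^c$.
3. $Ex^a\subseteq Team_bEx^c$ iff $a+1\le b(c+1)$.

## 3 The model of uniform learning

### 3.1 Definitions

Fix a three-place acceptable numbering $\varphi$, so that $(\varphi^d)_{d\in\mathbb N}$ lists all numberings. The *recursive core* described by $d$ is
$$R_d=\{\varphi^d_i\mid i\in\mathbb N,\ \varphi^d_i\text{ total}\}.$$

**Definition 3** [14] Let $I$ be one of the criteria above and $D\subseteq\mathbb N$. Then $D\in UniI$ if there is a two-place partial-recursive $S$ such that, for each $d\in D$, the learner $S_d$ $I$-identifies $R_d$ with respect to $\tau$. The class $resUniI$ is defined with $\varphi^d$ in place of $\tau$. The class $extUniI$ is defined with an arbitrary hypothesis space, depending on $d$, in place of $\tau$. For teams, $S$ is replaced by a tuple.

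Clearly $resUniI\subseteq UniI\subseteq extUniI$. In the extended model each team member may be given its own hypothesis space, since finitely many spaces can be interleaved.

**Definition 4** Let $k\ge1$. The class $UniI[k,\Sigma]$ consists of those $D\in UniI$ for which every $R_d$, $d\in D$, has at most $k$ elements, all $\Sigma$-valued. For $k=*$, "at most $k$" means "finitely many". The same notation is used in the other two models.

A *$(k,\Sigma)$-witness for $(I,J)$* is a member of $resUniI[k,\Sigma]\setminus extUniJ$. The least $k$ admitting such a witness is the *critical size* $\operatorname{crit}_\Sigma(I,J)$.

No critical size equals 1, since in the extended model a constant learner identifies all singleton cores.

### 3.2 Helpful results

**Definition 5** Let $F$ be a finite non-empty set of words in $\Sigma^h$, or of total $\Sigma$-valued functions. Its *radius* is
$$\operatorname{rad}F=\min_g\max_{f\in F}\operatorname{dist}(g,f),$$
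where $g$ ranges over all objects of the same kind. For given $\Sigma$ and finite $k\ge2$, let $\rho(h)$ be the greatest radius of a set of at most $k$ words in $\Sigma^h$, and let $\delta(h)=h-\rho(h)$.

Adding a common prefix or a common finite or infinite suffix does not change the radius. The first lemma explains the role of the radius in the extended model.

**Lemma 6** Let $F_j$, for finitely many numbers $j$, be finite non-empty classes of $\Sigma$-valued recursive functions. There is a hypothesis space $\psi$ with $\operatorname{dist}(\psi_j,f)\le c$ for all $j$ and all $f\in F_j$ iff $\operatorname{rad}F_j\le c$ for all $j$.

*Proof.* Given $\psi$, replace all undefined values of $\psi_j$, and all values outside $\Sigma$, by 0. No distance increases, so $\operatorname{rad}F_j\le c$. Conversely, a total function within distance $c$ of a recursive function is recursive. Any finitely many recursive functions can be placed at prescribed indices of a numbering. □

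If hypothesis spaces are required to contain the finite core itself, its members can be added at unused indices.

**Lemma 7** Let $k\ge2$ be finite.

1. The functions $\rho$ and $\delta$ are non-decreasing, and $\delta(0)=\delta(1)=0$.
2. If $\operatorname{card}\Sigma\ge k$, then $\rho(h)=h-\lfloor h/k\rfloor$. This radius is attained by the words $i^h$ for any $k$ distinct letters $i$.
3. If $\Sigma=\{0,1\}$ and $c<h$, then $\rho(h)>c$ iff $k\ge K_2(h,h-c-1)$.
4. Let $w_1,\dots,w_k\in\Sigma^h$, with repetitions allowed, have radius $R$. Let $r\ge0$ and $z_i=0^{(i-1)r}1^r0^{(k-i)r}$. Then $\{w_1z_1,\dots,w_kz_k\}$ has radius at least $R+r$.

The correspondence in Assertion 3 is well known, cf. [6]. Its case $h=c+1$ also gives the lower bound for the Helly number of Hamming balls, see [1].

*Proof. ad 1.* Appending a common letter preserves the radius, and deleting a coordinate lowers it by at most 1. Hence $\rho(h)\le\rho(h+1)\le\rho(h)+1$. Also $\rho(0)=0$ and $\rho(1)=1$.

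*ad 2.* Given $k$ words, reserve $\lfloor h/k\rfloor$ coordinates for each and copy that word there. This shows $\rho(h)\le h-\lfloor h/k\rfloor$. On the other hand, any word has at most $h$ agreements in total with the $k$ constant words, so it has at most $\lfloor h/k\rfloor$ with one of them.

*ad 3.* We have $\operatorname{rad}F>c$ iff every word has distance at least $c+1$ from some member of $F$. Equivalently, every word has distance at most $h-c-1$ from the complement of some member of $F$.

*ad 4.* Suppose that $xy$, with $|x|=h$, has distance less than $R+r$ from every $w_jz_j$. Choose $i$ minimizing $\operatorname{dist}(y,z_i)$, and write this distance as $r-s$. If $s\le0$, then $x$ has distance less than $R$ from every $w_j$, which is impossible.

So let $s>0$. For $j\ne i$ we have $\operatorname{dist}(z_i,z_j)=2r$, hence $\operatorname{dist}(y,z_j)\ge r+s$. Therefore
$$\operatorname{dist}(x,w_i)<R+s,\qquad \operatorname{dist}(x,w_j)<R-s\quad(j\ne i).$$
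As $k\ge2$, this implies $R>0$. Move $x$ towards $w_i$ by changing $\min\{s,\operatorname{dist}(x,w_i)\}$ letters. The resulting word has distance less than $R$ from all of $w_1,\dots,w_k$, again a contradiction. □

The simulations use two kinds of information about a $\tau$-program $e$. Fix an enumeration of the domain of $\tau_e$ without repetitions, uniformly in $e$. The *fault list* $E(e,f)$ consists of the pairs $(x,f(x))$, for $x$ a fault of $\tau_e$ on $f$, in the order of this enumeration.

**Lemma 8** From $e$, $h$ and a segment $\sigma$ one can compute a list $E(e,\sigma)$ and a word $G_h(e,\sigma)$ such that the following holds for every total $\Sigma$-valued $f$.

1. The lists $E(e,f{\restriction}\ell)$ are initial parts of $E(e,f)$ of non-decreasing length. If $E(e,f)$ is finite, they eventually equal it.
2. $G_h(e,f{\restriction}\ell)\in\Sigma^h$. If $i\le h$ and $\tau_e$ has at least $i$ gaps, then the $i$-th letter of this word is eventually the value of $f$ at the $i$-th gap.

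*Proof.* Let $\ell=|\sigma|$. Take the longest initial part of the enumeration which appears within $\ell$ steps and contains only arguments below $\ell$. Let $E(e,\sigma)$ list the faults in this part. Let $G_h(e,\sigma)$ list the values of $\sigma$ at the $h$ least arguments outside this part, with 0 for arguments beyond $\sigma$. Every finite initial part of the enumeration is eventually included, which gives both assertions. □

The lower bounds use the fixed point method of [14]. A *construction* is an algorithm which, given a program for a total learner $M$, enumerates a numbering $\psi^M$. It *defeats* $J$ if no such $M$ $J$-identifies the recursive core of $\psi^M$ with respect to any hypothesis space. For teams, $M$ is a tuple of total learners.

**Lemma 9** For every construction there is a recursive set $D$ with the following properties.

1. From $d\in D$ one can compute a program for a total $M$ with $\varphi^d=\psi^M$.
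2. If the construction defeats $J$, then $D\notin extUniJ$. If it does so with respect to the single hypothesis space $\tau$, then $D\notin UniJ$.

*Proof.* Let $S^0,S^1,\dots$ list all two-place partial-recursive learners. Given $\sigma$, let $\pi$ be its longest non-empty prefix such that $S^i_d$ halts within $|\sigma|$ steps on all non-empty prefixes of $\pi$. Put $M^i_d(\sigma)=S^i_d(\pi)$, or "?" if there is no such $\pi$. These learners are total.

If $S^i_d$ is defined along $f$, then, after finitely many signs "?", $M^i_d$ returns the values $S^i_d(f{\restriction}\ell)$ for a non-decreasing unbounded sequence of lengths $\ell$. Hence it identifies $f$ whenever $S^i_d$ does, under each of our criteria.

The recursion theorem, applied with an s-m-n function made strictly increasing by padding, gives a strictly increasing recursive sequence $(d_i)$ such that $\varphi^{d_i}$ is the numbering constructed from $M^i_{d_i}$. Let $D=\{d_i\mid i\in\mathbb N\}$. This set is recursive, and $S^i$ fails on the description $d_i$. For teams, let $i$ range over tuples. □

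In the constructions below, a *fresh* program is a positive index not used before. Values which are never assigned remain undefined.

## 4 Hierarchies of classes in uniform learning with anomalies

### 4.1 Similarities between the hierarchies

As long as both learners work in the same model, small cores suffice to separate the anomaly hierarchy.

**Proposition 10** Let $a>c$. Each of the following classes contains a recursive set.

1. $resUniEx^a_0[1,\{0,1\}]\setminus UniEx^c$.
2. $extUniEx^a_0[2,\{0,1\}]\setminus extUniEx^c$.

*Proof. ad 1.* This adapts the diagonalization in [4]. Given $M$, construct $\psi$ by stages. Each stage starts with $\psi_0=\sigma$ for some segment $\sigma$, initially empty.

*Stage.* Let $e=M(\sigma)$. Leave the next $a$ arguments as gaps of $\psi_0$. For $L=0,1,\dots$ do the following.

- Let $w_L\in\{0,1\}^a$ have the letter 1 exactly at those gaps where $\tau_e$ returns 0 within $L$ steps. If $e={?}$, let $w_L=0^a$.
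- Let $\psi_0$ be 0 at the $L$ arguments following the gaps.
- Let an auxiliary program compute $\sigma w_L0^L$. Take a fresh one if $L=0$ or $w_L\ne w_{L-1}$.
- If $M(\sigma w_L0^L)\ne e$, fill the gaps with $w_L$ and start the next stage.

If all stages end, the core is $\{\psi_0\}$ and $M$ diverges on $\psi_0$. Otherwise the words $w_L$ of the last stage converge to some $w$, and the core is $\{\sigma w0^\infty\}$. On this function $M$ converges to $e$. Either $e={?}$, or $\tau_e$ has an anomaly at each of the $a$ gaps.

In both cases $\psi_0$ is within distance $a$ of the function in the core. So the learner always guessing 0 succeeds in the restricted model. Now apply Lemma 9.

*ad 2.* Leave $2a$ gaps in each stage, and let two fresh programs follow $\sigma0^{2a}0^L$ and $\sigma1^{2a}0^L$. End the stage when the output of $M$ on one of these segments differs from $M(\sigma)$, and fill the gaps accordingly.

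Either the core is $\{\psi_0\}$ and $M$ diverges on it, or the core is a pair of radius $a>c$ on which $M$ has a common limit. So the construction defeats $Ex^c$. Every core has radius at most $a$, so by Lemma 6 a constant learner succeeds with $a$ anomalies in the extended model. □

Neither assertion provides a witness in the sense of Definition 4. The next results show that in general there is none with such small cores.

### 4.2 Discrepancies between the hierarchies

We begin with mind changes.

**Theorem 11** Let $\Sigma$ be an alphabet, $k\ge2$ finite, and $a,c,m,n\ge0$. Define
$$u_0=0,\qquad u_{s+1}=c+1+\delta(u_s),\qquad t=\Big\lfloor\frac{n+1}{m+1}\Big\rfloor .$$

1. If $a<u_t$, then $UniEx^a_m[k,\Sigma]\subseteq extUniEx^c_n$.
2. If $a\ge u_t$, then there is a recursive $(k,\Sigma)$-witness for $(Ex^a_m,Ex^c_n)$.

*Proof.* Since $\delta$ is non-decreasing, so is the sequence $(u_s)$.

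*ad 1.* A fault can be detected and corrected, at the cost of a mind change. A gap cannot be detected, but the hypothesis space can fill the gaps with a compromise between the at most $k$ functions concerned. The new learner therefore reports faults in batches, and leaves the gaps to the hypothesis space.

Let $S$ show that $D\in UniEx^a_m[k,\Sigma]$. Note that $t\ge1$, because $a<u_t$. Put $\theta_s=u_t-u_s$, so that
$$0=\theta_t\le\dots\le\theta_1\le\theta_0=u_t .$$
Define $T_d(\sigma)$ as follows. If $S_d(\sigma)={?}$, return "?". Otherwise let $e=S_d(\sigma)$, and let $s\in\{1,\dots,t\}$ be least such that $E(e,\sigma)$ has at least $\theta_s$ entries. Return a code of $\langle e,s,E'\rangle$, where $E'$ consists of the first $\theta_s$ entries.

Fix $d\in D$ and $f\in R_d$. While $e$ stays constant, $s$ can only decrease, and $E'$ changes only when $s$ does. Hence $T_d$ makes at most $(m+1)t-1\le n$ mind changes on $f$.

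Let $\langle e,s,E'\rangle$ be a limit of $T_d$ on $R_d$, and let $F$ be the set of all $f\in R_d$ with this limit. By Lemma 6 it suffices to show $\operatorname{rad}F\le c$.

Let $h$ be the number of gaps of $\tau_e$. Obtain a total function $g$ by correcting $\tau_e$ according to $E'$ and filling the gaps so that, on the gaps, $g$ has distance at most $\rho(h)$ from every $f\in F$. This is possible because $\operatorname{card}F\le k$.

Take $f\in F$, and let $\varepsilon$ be the number of faults of $\tau_e$ on $f$. Then
$$\operatorname{dist}(g,f)\le\varepsilon-\theta_s+\rho(h),\qquad \varepsilon+h\le a\le u_t-1,\qquad \varepsilon\le\theta_{s-1}-1 .$$
The last inequality follows from the minimality of $s$ if $s>1$, and from $\theta_0=u_t$ if $s=1$.

*Case 1.* $h\le u_{s-1}$. As $\rho$ is non-decreasing,
$$\operatorname{dist}(g,f)\le(u_s-u_{s-1}-1)+\rho(u_{s-1})=u_s-1-\delta(u_{s-1})=c .$$

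*Case 2.* $h>u_{s-1}$. As $\delta$ is non-decreasing,
$$\operatorname{dist}(g,f)\le(\varepsilon+h)-\theta_s-\delta(h)\le u_s-1-\delta(u_{s-1})=c .$$

*ad 2.* The construction has $m+1$ rounds, one for each hypothesis of the successful learner. In each round the given learner $M$ is forced to change its output $t+1$ times. The first change costs no anomalies. Each further change is paid for with a few faults of the current hypothesis.

For $1\le s\le t$ put
$$h_s=\max\{1,u_{s-1}\},\qquad r_s=u_s-h_s\ge0 .$$
Fix $w_1,\dots,w_k\in\Sigma^{h_s}$ of radius $\rho(h_s)$, and let $W_s$ be the set of words $w_iz_i$ from Lemma 7.4 with $r=r_s$. Since $\delta(h_s)=\delta(u_{s-1})$,
$$\operatorname{rad}W_s\ge\rho(h_s)+r_s=u_s-\delta(u_{s-1})=c+1. \tag{1}$$

The construction maintains a segment $\sigma$, initially empty. To *offer* a finite set $F$ of recursive functions extending $\sigma$ means the following. Allot a fresh program to each $f\in F$. For $\ell=|\sigma|+1,|\sigma|+2,\dots$, extend each of these programs to the corresponding segment $f{\restriction}\ell$, and test whether $M(f{\restriction}\ell)\ne M(\sigma)$ for some $f\in F$. At the first success, *select* such an $f$, put $\sigma:=f{\restriction}\ell$, and end the offer.

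*Round $j$ $(0\le j\le m)$.* Let $\ell_j=|\sigma|$. Offer $\sigma0^\infty$ and $\sigma1^\infty$, and call their programs $p_{j,0}$ and $p_{j,1}$. When this offer ends, the program of the selected function computes exactly the new $\sigma$. Call it the *guide* of the round. Then perform the following steps for $s=t,t-1,\dots,1$.

*Step $s$.* Offer $\{\sigma v0^\infty\mid v\in W_s\}$. As $\ell$ grows, extend the guide below $\ell$, leaving the first $h_s$ arguments after $\sigma$ undefined and assigning 0 to the later ones. When the offer ends, fill the gaps below $\ell$ with the values of the selected function.

If round $m$ is completed, extend its guide by $0^\infty$ and let a fresh program compute $\sigma0^\infty$. *End of construction.*

*Fact 1.* At the start of step $s$, the guide is defined exactly below $|\sigma|$ and differs from $\sigma$ in at most $u_t-u_s$ places. At the end of the round it differs from $\sigma$ in at most $u_t$ places.

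This holds for $s=t$. Each $z_i$ contains $r_s$ ones, so step $s$ adds at most $r_s\le u_s-u_{s-1}$ differences.

*Fact 2.* If an offer never ends, the core is the offered set. Otherwise the core consists of $\sigma0^\infty$ and the function computed by the last guide.

Indeed, all other programs compute finite functions, except for the guide during an unending step $s$. That guide has $h_s\ge1$ gaps.

In particular, the core has at most $k$ elements, all $\Sigma$-valued. Let $D$ be given by Lemma 9.

*Claim 1.* $D\in resUniEx^a_m$.

The counter $\ell$ grows by one with each test, throughout the construction. So on input $d$ and $f{\restriction}\ell$, $\ell\ge1$, a learner can determine the last round $j$ with $\ell_j<\ell$. It returns $p_{j,0}$ if $f(\ell_j)=0$, and $p_{j,1}$ otherwise. This causes at most $m$ mind changes.

Let $f$ be in the core. If the first offer of some round never ends, the final hypothesis computes $f$. Otherwise the final hypothesis is the last guide. If step $s$ never ends, Fact 1 bounds the distance of this guide from $f$ by
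$$(u_t-u_s)+h_s+r_s=u_t\le a .$$
If all rounds are completed, Fact 1 gives the same bound.

*Claim 2.* The construction defeats $Ex^c_n$.

If an offer never ends, $M$ converges to the same value on all offered functions. These have infinite radius in the first offer of a round, and radius greater than $c$ by (1) in the other offers. By Lemma 6, $M$ fails in every hypothesis space.

If all offers end, the output of $M$ changes at least $(m+1)(t+1)\ge n+2$ times along $\sigma0^\infty$. An $Ex^c_n$-learner changes its output at most $n+1$ times, including the change from "?".

By Lemma 9, $D$ is the required witness. □

**Corollary 12** Let $k\ge2$ be finite and $\operatorname{card}\Sigma\ge k$. Then $UniEx^a_m[k,\Sigma]\subseteq extUniEx^c_n$ iff
$$a+1\le(c+1)\sum_{0\le i<\lfloor (n+1)/(m+1)\rfloor}k^{-i}.$$
The same holds with $resUni$ in place of $Uni$.

*Proof.* By Lemma 7.2, $u_{s+1}=c+1+\lfloor u_s/k\rfloor$. Since $\lfloor\lfloor y\rfloor/k\rfloor=\lfloor y/k\rfloor$, induction gives $u_t=\lfloor(c+1)\sum_{i<t}k^{-i}\rfloor$. □

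For example, take $k=2$ and $m=0$. Then $2c$ anomalies can be reduced to $c$ in the extended model, and the number of mind changes needed is exactly $\lceil\log_2(c+1)\rceil$.

We turn to vacillation. Call a set $B\subseteq\Sigma^a$ *bad* if it has at most $k$ elements and radius greater than $c$.

**Theorem 13** Let $\Sigma$ be finite, $k\in\{2,3,\dots\}\cup\{*\}$, $a,c\ge0$ and $b\ge1$.

1. If $\Sigma^a$ has a colouring with $b$ colours in which no bad set is monochromatic, then $UniEx^a[k,\Sigma]\subseteq extUniFex^c_b$.
2. Otherwise there is a recursive $(k,\Sigma)$-witness for $(Ex^a_0,Fex^c_b)$.

*Proof. ad 1.* Let $\chi$ be such a colouring, and let $S$ show that $D\in UniEx^a[k,\Sigma]$. If $S_d(\sigma)={?}$, let $T_d(\sigma)={?}$. If $S_d(\sigma)=e$, let
$$T_d(\sigma)=\langle e,\;E(e,\sigma),\;\chi(G_a(e,\sigma))\rangle .$$
For $d\in D$ and $f\in R_d$ the first two components converge. So almost all outputs lie in a set of at most $b$ triples, each returned infinitely often.

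Let $\langle e,E,\gamma\rangle$ be such a triple, and let $F$ be the set of all $f\in R_d$ on which it is returned infinitely often. The members of $F$ agree outside the $h\le a$ gaps of $\tau_e$. By Lemma 8.2, each $f\in F$ has a word $w_f\in\Sigma^a$ of colour $\gamma$ whose first $h$ letters are the values of $f$ at these gaps.

The words $w_f$ form a monochromatic set of at most $k$ elements, so their radius is at most $c$. Hence $\operatorname{rad}F\le c$, and Lemma 6 provides the hypothesis space.

*ad 2.* Here $a\ge1$. The idea is that a learner confined to $b$ hypotheses colours the possible fillings of $a$ gaps. Some bad set is then monochromatic infinitely often, and the construction keeps only that set in the core.

List the bad sets as $B_1,\dots,B_N$. Given $M$, construct $\psi$ by stages. Each stage starts with $\psi_0=\sigma$ for some segment $\sigma$, initially empty, and with no programs attached to any $B_i$.

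*Stage.* Let $H$ consist of the $b$ distinct values most recently returned by $M$ along $\sigma$, or of all values returned if there are fewer. Leave the next $a$ arguments as gaps of $\psi_0$. For $L=0,1,\dots$, let $\psi_0$ be 0 at the $L$ arguments following the gaps, and distinguish two cases.

*Case A.* $M(\sigma w0^L)\notin H$ for some $w\in\Sigma^a$. Fill the gaps with such a $w$ and start the next stage.

*Case B.* Otherwise $w\mapsto M(\sigma w0^L)$ is a colouring with at most $b$ colours. Let $i(L)$ be least such that $B_{i(L)}$ is monochromatic. Permanently detach the programs attached to the sets $B_i$ with $i>i(L)$. If $B_{i(L)}$ has no programs attached, attach a fresh one for each of its words. For each $w\in B_{i(L)}$, extend the program for $w$ to $\sigma w0^L$. *End of stage.*

Suppose that all stages end. Then the core is $\{\psi_0\}$. Assume that almost all outputs of $M$ on $\psi_0$ lie in a set of at most $b$ values. We may assume that each of these occurs infinitely often. In all sufficiently late stages this set is contained in $H$, so Case A cannot occur. This is a contradiction, and hence $M$ fails on $\psi_0$.

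Now suppose that some stage never ends, and let $i=\liminf_L i(L)$. Programs for sets before $B_i$ are extended only finitely often. Every program for a set after $B_i$ is eventually detached. The programs for $B_i$ are detached only finitely often, and the last ones are extended infinitely often. Since $\psi_0$ has gaps, the core is exactly
$$\{\sigma w0^\infty\mid w\in B_i\}.$$
For infinitely many $L$, the learner $M$ returns a common value from $H$ on all $\sigma w0^L$, $w\in B_i$. So one value is returned infinitely often on every member of the core. As $\operatorname{rad}B_i>c$, Lemma 6 shows that $M$ fails.

In both cases the core has at most $k$ elements, and $\psi_0$ is within distance $a$ of each of them. The learner always guessing 0 therefore succeeds in the restricted model. Lemma 9 completes the proof. □

**Corollary 14**

1. If $\operatorname{card}\Sigma=q$ is finite, then $UniEx^a[*,\Sigma]\subseteq extUniFex^c_b$ iff $b\ge K_q(a,c)$.
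2. For all $b\ge1$, $\;extUniFex^0_b[2,\mathbb N]\subsetneq extUniFex^0_{b+1}[2,\mathbb N]$.

*Proof. ad 1.* For $k=*$, a colouring has no monochromatic bad set iff each colour class lies in a ball of radius $c$.

*ad 2.* Take $q=b+1$, $a=1$, $c=0$ and $k=2$. The bad sets are the pairs of distinct letters, so $b+1$ colours are necessary and sufficient. The witness from Theorem 13.2 lies outside $extUniFex^0_b$. By Theorem 13.1 it lies in $extUniFex^0_{b+1}$. □

For $q=3$ and $c=1$, finding the threshold in Assertion 1 is the football pool problem [5,7]. In [14], some strict inclusions of Gold's model become equalities in the extended model. Assertion 2 shows the opposite effect: the equality in Theorem 2.2 becomes an infinite hierarchy, as it does in language learning from text [3].

Finally, we determine how Smith's bound in Theorem 2.3 depends on the core size.

**Theorem 15** Let $k\ge2$ be finite, $\operatorname{card}\Sigma\ge k$, $a,c\ge0$ and $b\ge1$.

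1. $UniEx^a[k,\Sigma]\subseteq extUniTeam_bEx^c$ if $b\ge k$, or if $b<k$ and
$$a+1\le b(c+1)+\sum_{j=1}^b\left\lfloor\frac{c}{\lceil k/j\rceil-1}\right\rfloor. \tag{2}$$
2. In all other cases there is a recursive $(k,\Sigma)$-witness for $(Ex^a_0,Team_bEx^c)$.

*Proof.* If $b\ge k$, use constant learners and let each hypothesis space serve one function. So assume $b<k$. For $1\le j\le b$ put
$$k_j=\lceil k/j\rceil\ge2,\qquad v_j=c+1+\lfloor c/(k_j-1)\rfloor .$$
Then (2) says $a<v_1+\dots+v_b$. Moreover
$$h-\lfloor h/k_j\rfloor>c\iff h(k_j-1)>ck_j\iff h\ge v_j. \tag{3}$$

*ad 1.* Let $S$ show that $D\in UniEx^a[k,\Sigma]$, and put $h_j=v_1+\dots+v_{j-1}$. Team member $j$ returns "?" when $S_d$ does. If $S_d(\sigma)=e$, it returns
$$\langle e,\;E(e,\sigma),\;G_{h_j}(e,\sigma)\rangle .$$

Fix $d\in D$. Divide $R_d$ into *groups* according to the final hypothesis $e$ of $S_d$ and the fault list $E(e,f)$. No member has the same limit on two different groups, so the groups can be treated separately.

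Fix a group. Its functions agree outside the $h\le a$ gaps of $\tau_e$. Let $j\le b$ be greatest with $h_j\le h$. Then $h-h_j<v_j$, and members $1,\dots,j$ converge on the whole group.

Split the group into *cells* according to the values at the first $h_j$ gaps. Each of the members $1,\dots,j$ has a single limit on each cell, and member $j$ has different limits on different cells.

Cut each cell into one *remainder* of size between 1 and $k_j$ and some *full pieces* of size $k_j$. The functions in any of these parts differ only on $h-h_j<v_j$ arguments. By Lemma 7.2 and (3), each part has radius at most $c$.

Assign all remainders to member $j$. The full pieces contain at most $k-1<jk_j$ functions in total, so there are at most $j-1$ of them. Assign them to distinct members among $1,\dots,j-1$. Now every limit of every member has to serve at most one part. Lemma 6 provides the hypothesis spaces.

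*ad 2.* Let $a\ge v_1+\dots+v_b$, and let a team of $b$ total learners be given. The aim is a core on which, for some $j$, only $j$ members converge, each with a single limit, while $j$ hypotheses are too few.

We define a recursive procedure $P(\sigma,Q)$, where $Q$ is a set of $j\ge1$ team members. It is called when $\psi_0$ is undefined from $|\sigma|$ on and agrees with $\sigma$ below $|\sigma|$, apart from the gaps of the $j-1$ pending calls. If it returns, the result is a proper extension of $\sigma$ with the same property, along which some member of $Q$ has changed its output since $\sigma$.

*Procedure $P(\sigma,Q)$.* Leave the next $v_j$ arguments as gaps of $\psi_0$. For $0\le i<k$, put $\sigma_i=\sigma\,i^{v_j}$ and take a fresh program $p_i$. Let $z$ be empty, and repeat the following loop.

1. Append 0 to $z$, and extend $\psi_0$ accordingly.
2. If $j<b$, take the next pair $(i,\mu)$ in a cyclic listing of all $i<k$ and all members $\mu\notin Q$. Call $P(\sigma_iz,Q\cup\{\mu\})$. If it returns $\sigma_iz'$, put $z:=z'$.
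3. For each $i<k$, extend program $p_i$ to $\sigma_iz$.
4. If, for some $i$, some member of $Q$ is not constant on the segments from $\sigma$ to $\sigma_iz$ inclusive, fill the $v_j$ gaps with the letter $i$ and return $\sigma_iz$.

*End of procedure.*

The construction starts with the empty segment $\sigma$ and repeats $\sigma:=P(\sigma,\{\mu\})$, with $\mu$ cycling through the team.

*Case 1.* All calls return. Then the core is $\{\psi_0\}$, and every member diverges on $\psi_0$.

*Case 2.* Some call does not return. The nesting depth is at most $b$, so there is an innermost such call $P(\sigma,Q)$. Let $j=\operatorname{card}Q$. The loop of this call is repeated infinitely often, so $z$ grows to an infinite sequence $Z$.

The programs of all other calls remain finite. The function $\psi_0$ has $v_1+\dots+v_j$ gaps, which is at least 1 and at most $a$. Hence the core is $\{\sigma_iZ\mid i<k\}$, and $\psi_0$ agrees with each of these functions outside its gaps.

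Since the test in item 4 never succeeds, each member of $Q$ is constant from $\sigma$ on, along all $k$ functions. For each $i<k$ and $\mu\notin Q$, infinitely many calls for the pair $(i,\mu)$ return. Each exhibits a new change of output along $\sigma_iZ$, which must be due to $\mu$. So the members outside $Q$ diverge on the whole core.

If the team succeeded, some member of $Q$ would thus identify at least $\lceil k/j\rceil=k_j$ of the functions with one hypothesis. By Lemma 7.2 and (3), any $k_j$ of them have radius $v_j-\lfloor v_j/k_j\rfloor>c$. This contradicts Lemma 6.

In both cases the team fails, whereas the learner always guessing 0 succeeds in the restricted model with at most $a$ anomalies. Now apply Lemma 9. □

### 4.3 Critical core sizes

**Corollary 16** Let $a>c\ge0$ and $b\ge1$.

1. $\operatorname{crit}_{\mathbb N}(Ex^a,Ex^c)=\lfloor a/(a-c)\rfloor+1$. In particular, $\operatorname{crit}_{\mathbb N}(Ex^{c+1},Ex^c)=c+2$.
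2. $\operatorname{crit}_{\{0,1\}}(Ex^a,Ex^c)=K_2(a,a-c-1)$. In particular, $\operatorname{crit}_{\{0,1\}}(Ex^{c+1},Ex^c)=2^{c+1}$.
3. $\operatorname{crit}_{\mathbb N}(Ex^{b(c+1)},Team_bEx^c)=b(c+1)+1$.

Each value is attained by a recursive witness which is learnable in the restricted model without mind changes.

*Proof. ad 1.* By Theorem 15 with $b=1$ and by (3), a witness exists iff $a-\lfloor a/k\rfloor>c$. This is equivalent to $k>a/(a-c)$.

*ad 2.* By Theorem 13 with $b=1$, a witness exists iff there is a bad set, that is, iff $\rho(a)>c$. Now apply Lemma 7.3.

*ad 3.* For $a=b(c+1)$, Theorem 15 gives a witness iff $k>b$ and every term of the sum in (2) vanishes. This means $\lceil k/b\rceil\ge c+2$, that is, $k\ge b(c+1)+1$. □

The Hamming and Golay codes are perfect, so $K_2(7,1)=16$ and $K_2(23,3)=4096$ [5]. For $\{0,1\}$-valued functions these are the critical sizes of $(Ex^7,Ex^5)$ and $(Ex^{23},Ex^{19})$.

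## 5 Conclusion

The two-function witnesses of [14] do not extend to the whole anomaly hierarchy, and no other constant core size suffices. For adjacent levels the critical size is linear in the number of anomalies if the function values are unrestricted, and exponential if they are binary. Below the critical size, free hypothesis spaces allow a learner to remove anomalies, at the rates given by Theorems 11, 13 and 15. The trade-off for teams over alphabets with fewer than $k$ letters is not determined here.
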